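# Learning to Compete with Strong Partitioning for Nonconvex QCQPs with Many Independent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong partitioning chooses, for a given nonconvex quadratically-constrained quadratic program (QCQP), the $d$ points per variable that maximize the piecewise McCormick bound. We prove that a learned policy with more points can compete with this instance-by-instance optimum. We consider any QCQP family whose coefficients are affine in $p$ independent bounded parameters, with nonconvex quadratic and parameter-dependent constraints priced by fixed penalty weights. For each fixed $\varepsilon>0$, a perceptron-type learner needs $\mathrm{poly}(p)$ instances, solves one relaxation per instance, and never solves the strong partitioning problem. With $D\ge 4d$ points per variable, its expected bound falls short of strong partitioning by at most $(4d/D^3+\varepsilon)S$, where $S$ is the weighted size of the coefficients. If only the objective has terms to be relaxed, $4d/D^3$ can be replaced by a quantity exponentially small in $D/d$, and by zero for $D\ge16d+6$ if these terms are squares. For policies that read only the parameters, and allowing feasible sets of exponential description, we show that improving the order $d/D^3$ requires models of size exponential in $p$, and that independence cannot be dropped. On large sparse random QCQPs, a local rule achieves analogous guarantees from a number of instances independent of the dimension.

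**Key words:** Nonconvex QCQPs; Piecewise McCormick Relaxations; Strong Partitioning; Machine Learning; Noise Stability.

## 1. Introduction

Refinery and power grid operators solve one nonconvex QCQP many times as qualities, prices and loads change. Partitioning algorithms bound these problems by splitting each variable's domain and relaxing the quadratic terms on each piece. The bound depends heavily on where the splits are made.

Kannan, Nagarajan and Deka (2023) introduced *strong partitioning* (SP), the max-min problem of placing $d$ points per variable to make this bound as large as possible. In their experiments, two or four well-placed points often closed the gap. Finding these points took far longer than solving the QCQP, so they trained regression models to imitate SP. The models recovered part of the benefit.

Their work raises a basic question: can any model of reasonable size perform as well as SP? There are grounds for doubt. SP is a nonconvex maximization wrapped around an NP-hard minimization, and its solution can jump as the parameters move. Interpolating between solved instances takes a number of instances exponential in the number of parameters.

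**Proposed approach.** We give a positive answer when the coefficients are affine in independent bounded parameters and the learner may use more points than SP. Bounds are compared in a penalized form of the relaxation, which agrees with the usual form when the penalty is exact. The argument has three steps.

1. We replace the points of each variable by weights on its domain. This gives a *concave* surrogate whose maximum is nearly as large as the SP bound, or larger.
2. By concavity, optimal weights can be averaged over random perturbations of the instance at little cost. The average is close to a sum of functions of a few parameters each, however erratic SP itself is.
3. One solve of the learner's own relaxation supplies an update direction for these functions, so no expert data are needed.

The table shows the resulting expected shortfall relative to SP with $d$ points, divided by the coefficient size $S$. The learner uses $D\ge4d$ points, and its entries omit an additive $\varepsilon$.

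| Problem class | Uniform partition | Learned partition |
|---|---|---|
| General QCQPs | $O(D^{-2})$ | $4d/D^3$ |
| Relaxed terms only in the objective | $O(D^{-2})$ | $O(2^{-D/(8d+8)})$ |
| The same, with all terms squares | $O(D^{-2})$ | $0$ if $D\ge16d+6$ |

For fixed $\varepsilon$, the number of training instances and the work outside the relaxation solver are polynomial. The exponent grows quickly as $\varepsilon\to0$, and we show that an exponential dependence on $1/\varepsilon$ is unavoidable in our setting. Our results concern the bound obtained from a given number of points. We make no claim about solver run times.

Section 2 discusses earlier work and Section 3 defines the bounds. Section 4 constructs the surrogate, and Section 5 proves the main theorem. Section 6 gives lower bounds, Section 7 treats QCQPs with varying structure, and Section 8 lists open questions.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. For a vector $\mu$ indexed by a finite subset of $[0,1]$, $\mu(I)$ is the sum of its entries in $I$, and $|\mu|=\mu([0,1])$.

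## 2. Related work

### 2.1. Learning to partition and to configure solvers

Nagarajan et al. (2019) refine partitions adaptively around relaxation solutions. Beach et al. (2024) study compact encodings, and point placements that minimize the average error of a single term. Kannan et al. (2023) analyze generalized gradients for solving SP locally and evaluate their imitation model empirically. They ask for cheaper training data and for architectures that handle varying structure.

The closest later work is by Meng et al. (2026). They avoid SP labels by training a graph neural network to score sampled candidate partitions. Their guarantee compares the selected partition with the best sampled candidate, in terms of the network's prediction error.

Generalization bounds for algorithm configuration (Balcan et al. 2021) control estimation error within a chosen class of policies. They do not show that the class contains a good policy. Cheng and Basu (2026) show that accurate imitation of local scores can still produce poor branch-and-cut trees. Qi et al. (2021) approximate regularized convex solution maps by polynomials. We know of no earlier polynomial bound on the data or model size needed to compete with SP itself.

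### 2.2. Sources of our techniques

Rounding weights to quantiles is standard for stabbing rectangles (Gaur et al. 2002), and reweighting unstabbed sets goes back at least to Brönnimann and Goodrich (1995). Our update is analyzed like the perceptron (Novikoff 1962) and Blackwell's (1956) approachability procedure.

Learning through low-degree approximation and noise stability is due to Linial et al. (1993) and Klivans et al. (2004). Blais et al. (2010) extended it to general product distributions. Chandrasekaran et al. (2024) use smoothing to compete with classifiers that tolerate perturbations. In our setting the tolerance is derived from the optimization problem.

On sparse random graphs, low-degree polynomials can simulate local algorithms (Wein 2020). Section 7 needs a statement in the converse direction, which we prove directly. Montanari and Wein (2022) prove such a converse for a dense estimation problem.

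## 3. Partitioning-based bounds for parametric QCQPs

Let $\mathcal T$ be a set of *terms* $t=(i,j)$ with $i\le j$, and put $x^t=x_ix_j$. We write $i\in t$ if $x_i$ occurs in $t$, so a square contains one index. Consider the family

$$v^*(\theta)=\min\{g_0(x,W;\theta):\ x\in X,\ \ g_\ell(x,W;\theta)\le0\ \ \forall\ell\in[m],\ \ W_t=x^t\ \ \forall t\in\mathcal T\},$$

where

$$g_\ell(x,W;\theta)=\sum_tQ^\ell_t(\theta)W_t+\sum_ir^\ell_i(\theta)x_i+r^\ell_0(\theta).$$

The nonempty compact set $X\subseteq[0,1]^n$ does not depend on $\theta$ and is never relaxed. It can hold fixed linear, convex or integrality constraints. Kannan et al. take $X=[0,1]^n$.

Consider a box $B=\prod_i[l_i,u_i]\subseteq[0,1]^n$ and a point $x\in B\cap X$. Put $a_i=x_i-l_i$, $b_i=u_i-x_i$ and $\delta_t=W_t-x^t$. We call $(x,W)$ *admissible for $B$* if it satisfies the McCormick (1976) inequalities

$$-\min\{a_ia_j,b_ib_j\}\le\delta_{ij}\le\min\{a_ib_j,b_ia_j\}\quad(i<j),\qquad 0\le\delta_{ii}\le a_ib_i.\tag{1}$$

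These constrain each $\delta_t$ separately and always allow $\delta_t=0$. They imply $W_t\in[0,1]$ and $|\delta_{ij}|\le(u_i-l_i)(u_j-l_j)/4$.

Fix penalty weights $\rho_1,\dots,\rho_m\ge0$, let $\rho_0=1$, and define

$$\Phi=g_0+\sum_{\ell=1}^m\rho_\ell(g_\ell)_+,\qquad w_t=\sum_{\ell=0}^m\rho_\ell|Q^\ell_t|,\qquad w=\sum_tw_t,\qquad \mathrm{Err}=\sum_tw_t|\delta_t|.$$

The function $\Phi$ is $w_t$-Lipschitz in $W_t$.

Let $\mathcal P_d$ be the set of partitions with at most $d\ge1$ interior points per variable. A partition divides $[0,1]^n$ into closed boxes, called cells. For $\kappa\in[0,1]$, let

$$v_\kappa(P,\theta)=\min\{\Phi-\kappa\,\mathrm{Err}:\ (x,W)\text{ admissible for a cell of }P\},\qquad \mathrm{SP}_{d,\kappa}(\theta)=\sup_{P\in\mathcal P_d}v_\kappa(P,\theta).$$

Then $v=v_0$ is the penalized piecewise McCormick bound, and $\mathrm{SP}_d=\mathrm{SP}_{d,0}$ is the globally optimal *strong partitioning bound*. We call $\mathrm{SP}_{d,\kappa}$ the bound *with margin $\kappa$*.

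Imposing the constraints instead of penalizing them gives a bound between $v(P,\theta)$ and $v^*(\theta)$. Our guarantees for a learned partition therefore also hold for its usual bound. The benchmark $\mathrm{SP}_d$ equals the usual one if $m=0$ or if the penalty is exact at an optimal partition. Otherwise it may be smaller.

**Assumption 1.** The parameter $\theta\in[-1,1]^p$ has independent coordinates, and every coefficient of every $g_\ell$ is affine in $\theta$.

The learner need not know the distribution. After rescaling, all three test families of Kannan et al. satisfy this assumption. The *size* of the family is

$$S=\sum_{\ell=0}^m\rho_\ell\sum_{\text{coefficients }\varphi\text{ of }g_\ell}\big(|\mathbb E\varphi|+\|\nabla\varphi\|\big).$$

Under Assumption 1, $\operatorname{Var}\varphi\le\|\nabla\varphi\|^2$. Hence

$$\mathbb Ew\le\sum_t(\mathbb Ew_t^2)^{1/2}\le S.\tag{2}$$

A uniform partition with $D$ points has bound at least $\mathrm{SP}_d-w/(4(D+1)^2)$. The next example shows that a partition chosen without looking at $\theta$ cannot improve this order, while SP can be exponentially better.

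**Example 1.** Let $\theta$ be uniform on $[0,1]^p$. Minimize $\sum_i(2y_i-x_i^2-2\theta_ix_i)$ over $X=\{(x,y)\in[0,1]^{2p}:y_i\ge x_i^2\}$, so that $S=6p$. Up to a constant, the relaxation minimizes $\sum_i((x_i-\theta_i)^2-a_ib_i)$. The $O(\log(1/\varepsilon))$ points $\theta_i$ and $\theta_i\pm2^j\sqrt\varepsilon$, $j\ge0$, leave a gap of at most $\varepsilon p/4$. For any fixed $P\in\mathcal P_D$, evaluating at $x=\theta$ shows that the expected gap is at least $p/(6(D+1)^2)$.

## 4. A concave surrogate for strong partitioning

This section does not use Assumption 1. Fix integers $J\ge2d$ and $q\ge1$, and let $\Gamma=\{0,1/q,\dots,1\}$. Let $\mathcal M$ be the convex set of *weightings* $\mu=(\mu_1,\dots,\mu_n)$ with $\mu_i\in\mathbb R_+^\Gamma$ and $|\mu_i|\le J$.

Call $(x,W,B)$ a *test point* if all sides of $B$ have length at most $1/J$ and $(x,W)$ is admissible for $B$. For a test point, let $I_i=(l_i,u_i)$ be the $i$th open side and put

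$$c_i=\sum_{t\ni i}w_t|\delta_t|,\qquad \omega_i=\frac1{4J^2}\sum_{t\ni i}w_t.$$

Thus $0\le c_i\le\omega_i$. Our surrogate is

$$F(\mu,\theta)=\inf_{\text{test points}}\Big\{\Phi(x,W;\theta)+\sum_ic_i\Big(\mu_i(I_i)-\frac{|\mu_i|}J\Big)\Big\}.$$

It charges a relaxed solution for its errors according to the weight inside its box.

Let $\Delta(\theta,\theta')$ be the larger of $\sum_t|w_t(\theta)-w_t(\theta')|$ and $\sup|\Phi(x,W;\theta)-\Phi(x,W;\theta')|$, where all entries of $x$ and $W$ range over $[0,1]$.

**Lemma 1.** *The function $F(\cdot,\theta)$ is concave. For $\mu,\mu'\in\mathcal M$,*

$$|F(\mu,\theta)-F(\mu',\theta)|\le\sum_i\omega_i\|\mu_i-\mu'_i\|_1,\qquad |F(\mu,\theta)-F(\mu,\theta')|\le2\Delta(\theta,\theta').$$

*Proof.* The expression inside the infimum is affine in $\mu$, and the coefficients of $\mu_i$ have absolute value at most $\omega_i$. This gives concavity and the first inequality.

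The set of test points does not depend on $\theta$. Passing to $\theta'$ changes $\Phi$ by at most $\Delta$, and changes the $c_i$ by at most $\Delta/(2J^2)$ in total. Each $c_i$ is multiplied by a number of absolute value at most $J$. ∎

Given $d$ and $\kappa$, let $\mathcal M_0\subset\mathcal M$ be the finite set of weightings in which each $\mu_i$ is $1+\kappa$ times a sum of at most $d$ unit point masses. Define

$$\xi_{d,\kappa}=\frac1{4J^2}\Big(\frac{2(1+\kappa)d}J-\kappa\Big)_+ .$$

In particular, $\xi_{d,0}=d/(2J^3)$, and $\xi_{d,\kappa}=0$ whenever $\kappa J\ge4d$.

**Lemma 2.** *For every $\theta$,* $\ \max_{\mu\in\mathcal M_0}F(\mu,\theta)\ge\mathrm{SP}_{d,\kappa}(\theta)-(\xi_{d,\kappa}+2/q)\,w$.

*Proof.* Take $P\in\mathcal P_d$. Round its points to $\Gamma$, moving each by at most $\beta=1/(2q)$. Let $\mu$ place mass $1+\kappa$ at each rounded point. Fix a test point $(x,W,B)$ and a cell of $P$ containing $x$. Call a term $t$ *cut* if $\mu_i(I_i)>0$ for some $i\in t$.

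We claim that if $t$ is not cut, then $\delta_t$ is within $1/q$ of a value $\delta'_t$ that this cell allows at $x$. There are two cases.

- If $\min\{a_i,b_i\}\le\beta$ for some $i\in t$, then (1) gives $|\delta_t|\le\beta$, and we take $\delta'_t=0$.
- Otherwise, for each $i\in t$, the interval $(l_i+\beta,u_i-\beta)$ contains $x_i$ and no point of $P$. Passing from $B$ to the cell reduces $a_i$ and $b_i$ by at most $\beta$. It therefore reduces each product in (1) by at most $2\beta=1/q$.

For cut terms, take $\delta'_t=0$. The errors $\delta'$ define a point admissible for the cell, so

$$v_\kappa(P,\theta)\le\Phi(x,W;\theta)-\kappa\,\mathrm{Err}+(1+\kappa)\sum_tw_t|\delta_t-\delta'_t|\le\Phi(x,W;\theta)-\kappa\,\mathrm{Err}+\sum_ic_i\mu_i(I_i)+\frac{2w}q.$$

The last step uses that every cut term has an index $i$ with $\mu_i(I_i)\ge1+\kappa$.

Since $\sum_ic_i\le2\,\mathrm{Err}$ and $\mathrm{Err}\le w/(4J^2)$, we also have $\sum_ic_i|\mu_i|/J-\kappa\,\mathrm{Err}\le\xi_{d,\kappa}w$. Combine the two inequalities, take the infimum over test points, and then take the supremum over $P$. ∎

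### 4.1. From scores to partitions

Our model outputs *scores* $h_i\in\mathbb R^\Gamma$ of arbitrary sign. Let $h_i^+$ be the positive part of $h_i$. The partition $P(h)$ gives $x_i$ the following points:

- the uniform points $j/J$, for $j\in[J-1]$;
- for each $j\in[J-1]$, the smallest $z\in\Gamma$ with $h_i^+([0,z])\ge j|h_i^+|/J$.

Points equal to $0$ or $1$ are discarded. Thus $P(h)\in\mathcal P_{2J-2}$.

Let $(x,W)$ attain $v(P(h),\theta)$ in the cell $B$. Then $(x,W,B)$ is a test point. Define $\gamma_i\in[-1,1]^\Gamma$ by

$$\gamma_i(z)=\mathbf 1\{z\in I_i\}-\frac1J\,\mathbf 1\{h_i(z)>0\}.\tag{3}$$

**Lemma 3.** *We have $\langle\gamma_i,h_i\rangle\le0$ for every $i$. For every $\mu\in\mathcal M$,*

$$F(\mu,\theta)-v(P(h),\theta)\le\sum_ic_i\langle\gamma_i,\mu_i\rangle .$$

*Proof.* Suppose $h_i^+(I_i)>|h_i^+|/J$. Then the cumulative sums of $h_i^+$ first reach one of the levels $j|h_i^+|/J$, $j\in[J-1]$, inside $I_i$. This is impossible because $I_i$ contains no partitioning point. Hence $\langle\gamma_i,h_i\rangle=h_i(I_i)-|h_i^+|/J\le0$.

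For the second claim, evaluate the expression defining $F$ at $(x,W,B)$. There $\Phi=v(P(h),\theta)$, and $\mu_i(I_i)-|\mu_i|/J\le\langle\gamma_i,\mu_i\rangle$ because $\mu_i\ge0$. ∎

### 4.2. Obtaining a margin

The loss $\xi_{d,\kappa}$ vanishes when $\kappa=1$ and $J\ge4d$. We give two situations in which this margin costs few points.

**Lemma 4.** *Suppose $g_1,\dots,g_m$ have no quadratic terms. For every integer $L\ge1$,*

$$\mathrm{SP}_{2L(d+1),1}\ge\mathrm{SP}_d-4^{-L}w.$$

*If every term is a square, then $\mathrm{SP}_{2d+1,1}\ge\mathrm{SP}_d$.*

*Proof.* Take $P\in\mathcal P_d$. In each of its intervals $[l,u]$, insert the points $l+2^{-j}(u-l)$ and $u-2^{-j}(u-l)$ for $j\in[L]$. This gives $P^+\in\mathcal P_{2L(d+1)}$.

Compare a cell of $P^+$ with the cell of $P$ containing it. No distance $a_i$ or $b_i$ increases, and each one that exceeded $2^{-L}$ is at least halved. So each product $\pi$ in (1) is replaced by a product $\pi^+$ with $2\pi^+\le\pi+4^{-L}$. Consequently, if $\delta_t$ is allowed by the smaller cell, then $2\delta_t$ is within $4^{-L}$ of a value allowed by the larger one.

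Write $W(x)=(x^t)_t$. Since $w_t=|Q^0_t|$,

$$\Phi(x,W)-\mathrm{Err}=\Phi(x,W(x))+\sum_{t:\,Q^0_t\delta_t<0}Q^0_t\cdot2\delta_t\ \ge\ v(P,\theta)-4^{-L}w .$$

This proves the first claim. For the second, take $L=1$, which gives at most $2d+1$ points. Bisection at least halves the larger of $a_i$ and $b_i$, so it at least halves $a_ib_i$, and no loss occurs. ∎

The second situation allows quadratic constraints. Say that the family has *$N$ wells with growth $\lambda\in(0,1]$* if, for each $\theta$, there are points $y^1,\dots,y^N\in[0,1]^n$ such that

$$\Phi(x,W(x);\theta)\ge v^*(\theta)+\lambda\min_{j\in[N]}\sum_i\bar w_i(x_i-y^j_i)^2\quad\forall x\in X,\qquad\text{where }\bar w_i=\sum_{t\ni i}w_t .$$

The points $y^j$ may depend on $\theta$ in any way.

**Lemma 5.** *For such a family, $\varepsilon\in(0,1]$ and $d=\lfloor5N\lambda^{-1/2}\ln(2/\varepsilon)\rfloor$, we have $\mathrm{SP}_{d,1}\ge v^*-\varepsilon w$.*

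*Proof.* Use those points $y^j_i$ and $y^j_i\pm\sqrt\varepsilon(1+\sqrt\lambda)^r$, $r=0,1,\dots$, that lie in $(0,1)$. There are at most $d$ per variable.

A cell containing $x$ has side lengths $s_i$ with $s_i^2\le\varepsilon+\lambda(x_i-y^j_i)^2$ for every $j$. Therefore, for every $j$,

$$2\,\mathrm{Err}\le\tfrac12\sum_i\bar w_is_i^2\le\varepsilon w+\lambda\sum_i\bar w_i(x_i-y^j_i)^2.$$

The result follows from $\Phi(x,W)-\mathrm{Err}\ge\Phi(x,W(x))-2\,\mathrm{Err}$. ∎

## 5. Learning to partition without an expert

Divide $[-1,1]$ into $q$ equal bins, and let $\hat\theta\in[q]^p$ list the bins containing the coordinates of $\theta$. Our model is a sum of lookup tables, each reading at most $k$ parameters. It can be viewed as an ensemble of regression trees of depth at most $k$ with $q$-way splits.

**Algorithm 1: Learning from the solver's own relaxations.**

*Input:* integers $J$, $q$ and $k$.

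*Initialization:* set $H_i[U,b]=0\in\mathbb R^\Gamma$ for all $i\in[n]$, all $U\subseteq[p]$ with $|U|\le k$, and all $b\in[q]^U$.

For each instance $\theta=\theta^\tau$, $\tau=1,\dots,T$:

1. Compute the scores $h_i=\sum_{|U|\le k}H_i[U,\hat\theta_U]$ and the partition $P^\tau=P(h)$.
2. Solve the relaxation defining $v(P^\tau,\theta)$, breaking ties by a fixed measurable rule. Compute $c_i$ and $\gamma_i$ from the solution, using (3).
3. Add $c_i\gamma_i$ to $H_i[U,\hat\theta_U]$ for all $i$ and $U$.

There are $M\le(p+1)^k$ sets $U$. For fixed $q$ and $k$, each instance therefore costs one relaxation solve and polynomially many arithmetic operations. The algorithm does not use $d$ or $\kappa$.

The following is our main result.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\theta^1,\dots,\theta^T$ be independent copies of $\theta$. Given $\varepsilon\in(0,1]$, let*

$$q=\lceil8/\varepsilon\rceil,\qquad k=\lceil2q^2\ln q\rceil,\qquad T\ge(2q(p+1))^{2k}.$$

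*Then, for all $d\le J/2$ and $\kappa\in[0,1]$, Algorithm 1 satisfies*

$$\bar v:=\frac1T\sum_{\tau=1}^T\mathbb E\,v(P^\tau,\theta^\tau)\ \ge\ \mathbb E\,\mathrm{SP}_{d,\kappa}(\theta)-(\xi_{d,\kappa}+\varepsilon)S .$$

The required $T$ does not depend on $n$, $m$, $d$ or $J$. For offline use, freeze the tables just before a uniformly random round. The frozen policy has expected bound $\bar v$ on a fresh instance.

We use the Hoeffding decomposition (O'Donnell 2014, Chapter 8). A function $f$ of independent finite-valued variables $Z_1,\dots,Z_p$ is the sum of the pairwise orthogonal functions

$$f_U(Z_U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathbb E[f\mid Z_V],\qquad U\subseteq[p].\tag{4}$$

If $Z'$ is obtained by redrawing each coordinate of $Z$ independently with probability $\eta$, then

$$\mathbb E[f(Z')\mid Z]=\sum_U(1-\eta)^{|U|}f_U(Z_U).\tag{5}$$

*Proof of Theorem 1.* **Step 1: Average the optimal weights.** Let $\mu^*(\theta)$ maximize $F(\cdot,\theta)$ over $\mathcal M_0$, with ties broken in a fixed order. Put $\eta=q^{-2}$.

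Given $\theta$, draw the coordinates of $\theta'$ independently. With probability $\eta$, draw $\theta'_j$ from the law of $\theta_j$. Otherwise, draw it from that law conditioned on the bin $\hat\theta_j$. Then $\theta'$ has the same law as $\theta$.

The differences $\theta'_j-\theta_j$ are independent and centered. Their second moments are at most $2\eta+2/q^2=4/q^2$, because bins have length $2/q$. Each coefficient $\varphi$ thus satisfies $\mathbb E|\varphi(\theta')-\varphi(\theta)|\le2\|\nabla\varphi\|/q$. Summing over coefficients gives $\mathbb E\Delta(\theta,\theta')\le2S/q$.

Let $\bar\mu(\theta)=\mathbb E[\mu^*(\theta')\mid\theta]\in\mathcal M$. By Jensen's inequality, Lemmas 1 and 2, and (2),

$$\mathbb EF(\bar\mu(\theta),\theta)\ge\mathbb EF(\mu^*(\theta'),\theta)\ge\mathbb EF(\mu^*(\theta'),\theta')-\frac{4S}q\ge\mathbb E\,\mathrm{SP}_{d,\kappa}-\Big(\xi_{d,\kappa}+\frac6q\Big)S.\tag{6}$$

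**Step 2: Represent the average by tables.** Let $f_i(\hat\theta)=\mathbb E[\mu_i^*(\theta)\mid\hat\theta]$, so that $\|f_i\|\le J$. The bins of $\theta'$ arise from $\hat\theta$ by redrawing each coordinate with probability $\eta$. Given $\theta$ and these bins, $\theta'$ has the parameter distribution conditioned on these bins. Hence (5) gives

$$\bar\mu_i(\theta)=\sum_U(1-\eta)^{|U|}f_{i,U}(\hat\theta_U).$$

Define tables $H_i^*[U,b]=(1-\eta)^{|U|}f_{i,U}(b)$ for $|U|\le k$, with value zero if $b$ has probability zero. Let $h_i^*(\theta)$ be the scores they produce. Orthogonality and (4) give, respectively,

$$\big(\mathbb E\|\bar\mu_i-h_i^*\|^2\big)^{1/2}\le(1-\eta)^kJ\le\frac J{q^2},\qquad \|H_i^*\|^2\le M(4q)^kJ^2.\tag{7}$$

**Step 3: Bound the accumulated updates.** Regard $H_i$ as one long vector. By Lemma 3, one update increases $\|H_i\|^2$ by

$$2c_i\langle\gamma_i,h_i\rangle+Mc_i^2\|\gamma_i\|^2\le M(q+1)\omega_i^2 .$$

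The final tables therefore satisfy $\mathbb E\|H_i\|\le(TM(q+1)\mathbb E\omega_i^2)^{1/2}$. They also satisfy the identity

$$\sum_\tau c_i^\tau\langle\gamma_i^\tau,h_i^*(\theta^\tau)\rangle=\langle H_i,H_i^*\rangle .$$

**Step 4: Combine the estimates.** Apply Lemma 3 in round $\tau$ with $\mu=\bar\mu(\theta^\tau)$, and write $\bar\mu_i=h_i^*+(\bar\mu_i-h_i^*)$. Using Step 3, (7) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb EF(\bar\mu(\theta),\theta)-\bar v\le J\sqrt{q+1}\,\Big(\frac{M(4q)^{k/2}}{\sqrt T}+\frac1{q^2}\Big)\sum_i(\mathbb E\omega_i^2)^{1/2}.$$

By (2), the last sum is at most $S/(2J^2)$. Our choice of $T$ ensures $T\ge M^2(4q)^kq^3$, so the right-hand side is at most $2S/q$. Together with (6) and $8/q\le\varepsilon$, this proves the theorem. ∎

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $J\ge2d$, then $\bar v\ge\mathbb E\,\mathrm{SP}_d-(d/(2J^3)+\varepsilon)S$.*

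*(b) If $g_1,\dots,g_m$ have no quadratic terms and $J\ge8d+8$, then $\bar v\ge\mathbb E\,\mathrm{SP}_d-(4^{-\lfloor J/(8d+8)\rfloor}+\varepsilon)S$.*

*(c) If $g_1,\dots,g_m$ have no quadratic terms, all terms are squares and $J\ge8d+4$, then $\bar v\ge\mathbb E\,\mathrm{SP}_d-\varepsilon S$.*

*(d) If the family has $N$ wells with growth $\lambda$ and $J\ge20N\lambda^{-1/2}\ln(2/\varepsilon)$, then $\bar v\ge\mathbb E\,v^*-2\varepsilon S$.*

*Proof.* Part (a) is the case $\kappa=0$. For the other parts, apply Theorem 1 with $\kappa=1$ and the number of points supplied by Lemma 4 or Lemma 5. That number is at most $J/4$, so $\xi$ vanishes. ∎

With a budget of $D$ points, we take $J=\lfloor D/2\rfloor+1$. This gives the table in Section 1.

## 6. Limits on learned partitioning

In this section, a *policy* is a map from parameters $\theta\in\{0,1\}^p$ to $\mathcal P_D$. A model stored in $K$ bits can represent at most $2^K$ policies. The next result holds however the model is trained. Its hard instances use a set $X$ that is a union of exponentially many boxes, so it concerns model size relative to $n$ and $p$.

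**Theorem 2.** *Let $1\le d\le D$, $N=48Dp$ and $n=3N+p+1$. Consider any collection of at most $2^K$ policies for $n$ variables. In each case below there is an affine QCQP family with $S\le10$, exact penalties, and $\mathrm{SP}_d(\theta)=v^*(\theta)$ on the support of $\theta$, such that every policy in the collection leaves at least the stated gap $v^*-v$ with probability at least $1/2$.*

| Case | Law of $\theta$ | $K$ | Gap |
|---|---|---|---|
| (a) | uniform on $\{0,1\}^p$ | $\lceil e^{p/8}/2\rceil$ | $d/(64D^3)$ |
| (b) | uniform on a suitable subset of $\{0,1\}^p$ | $\lceil e^{p/8}/2\rceil$ | $1/(64D^2)$ |
| (c) | uniform on $\{0,1\}^p$, where $p\ge16D^2$ | $2^{p-1}$ | $1/(4p)$ |

*Proof.* **Construction.** Let $\operatorname{dist}$ be Hamming distance divided by $p$. By Hoeffding's inequality, a ball of radius $1/4$ contains at most a fraction $e^{-p/8}$ of the cube.

Let $C$ be the support of $\theta$. In case (b), choose $C$ to be a maximal set with pairwise distances greater than $1/4$, so that $|C|\ge e^{p/8}$. Put $g=1/(16D^2)$ in cases (a) and (b), and $g=1/p$ in case (c).

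Divide $[0,1]$ into $2D$ equal intervals, and let $Z$ be the set of their midpoints. For $x\in Z^N\cup\{0\}$ and a partition $P$, define

$$G(x,P)=\frac1N\sum_{i=1}^N\min\{g,a_ib_i\},$$

where $a_i$ and $b_i$ refer to a cell of $P$ containing $x$. Call a midpoint *free* for $x_i$ if the interior of its interval contains none of the points that $P$ assigns to $x_i$. If $P\in\mathcal P_D$, at least half of the midpoints are free. The $i$th summand equals $g$ if $x_i$ is free, and $0$ if $x_i$ is a partitioning point.

For each $\zeta\in C$, draw a partition $P^\zeta$ that gives each $x_i$ a uniformly random sequence of $d$ distinct midpoints. All these draws are independent. Set

$$\psi(x,\theta)=\max_{\zeta\in C}\big\{G(x,P^\zeta)-\operatorname{dist}(\theta,\zeta)\big\}\in[0,g],\qquad\theta\in C.$$

The QCQP has variables $(x,y,s,\zeta,z)$. The set $X$ is defined by

$$x\in Z^N\cup\{0\},\qquad y_i=x_i^2,\qquad s\in[0,g]^N,\qquad\zeta\in C,\qquad z=\psi(x,\zeta).$$

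We minimize

$$\frac1p\sum_j\big(\theta_j+(1-2\theta_j)\zeta_j\big)+z-\frac1N\sum_is_i$$

subject to $s_i+y_i-W_{ii}\le0$ for $i\in[N]$, with penalty weights $1/N$. The first sum in the objective equals $\operatorname{dist}(\theta,\zeta)$. Adding up the coefficients gives $S\le10$.

In the relaxation, the $i$th constraint reads $s_i\le\delta_{ii}$. Whether these constraints are imposed or penalized, optimizing over $s$ and $\delta$ contributes $-G(x,P)$. Since $\psi(x,\cdot)$ is 1-Lipschitz, the choice $\zeta=\theta$ is optimal. Hence

$$v(P,\theta)=\min_x\{\psi(x,\theta)-G(x,P)\}.\tag{8}$$

We have $\psi(0,\theta)=0$ and $\psi(x,\theta)\ge G(x,P^\theta)$. It follows that $v^*(\theta)=v(P^\theta,\theta)=0$, so $\mathrm{SP}_d=v^*$.

**Case (a).** Fix a policy $\Pi$. For each $\theta$, fix a vector $x(\theta)$ of midpoints that are free for $\Pi(\theta)$. For any $\zeta$, the number of $i$ such that $x_i(\theta)$ is a point of $P^\zeta$ is binomial with mean $Nd/(2D)$. By the Chernoff bound, it is below half its mean with probability at most $e^{-Nd/(16D)}\le e^{-3p}$.

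Call $\theta$ *lucky* if this happens for some $\zeta$ with $\operatorname{dist}(\theta,\zeta)<g$. This event has probability at most $2^pe^{-3p}$. If $\theta$ is not lucky, then $\psi(x(\theta),\theta)\le g(1-d/(4D))$. By (8), the gap is then at least $gd/(4D)=d/(64D^3)$.

If half of the cube is lucky, greedy selection yields $K$ lucky points with pairwise distances greater than $1/4$. For a fixed set of points this far apart, the events of being lucky involve disjoint sets of draws and are independent. A union bound over policies and $K$-tuples shows that some policy is lucky on half of the cube with probability at most

$$2^K\,2^{pK}\,(2^pe^{-3p})^K<1.\tag{9}$$

Some outcome of the draws therefore has the required property.

**Cases (b) and (c).** Now distinct points of $C$ have distance at least $g$. Let $x_i(\theta)$ be the first midpoint that $P^\theta$ assigns to $x_i$. Then $\psi(x(\theta),\theta)=0$.

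The coordinates of $x(\theta)$ are free for $\Pi(\theta)$ independently, each with probability at least $1/2$. Call $\theta$ lucky if fewer than $N/4$ are free. This has probability at most $e^{-N/16}\le e^{-3p}$, independently over $\theta\in C$. If $\theta$ is not lucky, (8) gives a gap of at least $g/4$. Any subset containing half of $C$ has at least $K$ points, so (9) applies again. ∎

Case (a) shows that the order $d/D^3$ in Corollary 1(a) is optimal among models of subexponential size. Algorithm 1 is such a model, even though its entries are real. For fixed $J$, $q$ and $k$, its policy is determined by the signs of $O(2^pn)$ linear forms in polynomially many entries. These forms have only $2^{\mathrm{poly}(p)}$ sign patterns.

Case (b) shows that without independence, no small model improves on the order $D^{-2}$ of a uniform partition. Case (c), with $d=1$, $p=16D^2$ and $\varepsilon$ a small constant times $D^{-2}$, shows that the guarantee of Corollary 1(a) can require $2^{\Omega(1/\varepsilon)}$ bits.

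## 7. A local policy for QCQPs with varying structure

We now replace Assumption 1 by a random sparsity pattern. Fix $\alpha>0$, an integer $s\ge1$, and a distribution on finitely many *templates*. A template consists of a quadratic objective term and finitely many quadratic constraints with penalty weights, all in $s$ arguments.

An instance on $X=[0,1]^n$ has $\lceil\alpha n\rceil$ *blocks*. Each block draws a template and fills its $s$ *slots* with uniformly random variables. All draws are independent, and $\theta$ lists their outcomes. The instance minimizes the sum of the objective terms subject to all the constraints. We let $\mathcal T$ contain all pairs.

To define the neighborhood of a variable $i$, start from $V_0=\{i\}$ and proceed recursively:

- $A_r$ is the set of blocks that have a slot with value in $V_r$;
- $L_r$ is the set of slots of these blocks with values outside $V_r$;
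- $V_{r+1}$ consists of $V_r$ and the values of the slots in $L_r$.

The *$r$-view* of $i$ records the root $i$, the sets $V_r$ and $A_r$, the templates of these blocks, and the values of their slots outside $L_r$. A view is *small* if it has at most $K$ blocks. The *type* of a small view is its class under relabeling of variables and blocks. All other views have type $\bot$. The number of types is bounded independently of $n$.

**Algorithm 2** is Algorithm 1 with one table shared by all variables. The table has a row $H[\sigma]\in\mathbb R^\Gamma$ for each type $\sigma$ of $R$-view. Variable $i$ takes the row of its type as its score $h_i$. After the solve, it adds $c_i\gamma_i$ to that row. Like a graph neural network, this policy applies one bounded-radius rule at every variable.

**Theorem 3.** *Fix the random model, $J\ge2d$, $\kappa\in[0,1]$ and $\varepsilon>0$. There are constants $q,R,K,T_0,n_0$ such that, for all $n\ge n_0$ and $T\ge T_0$, Algorithm 2 run on $T$ independent instances with $n$ variables satisfies*

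$$\frac1T\sum_{\tau=1}^T\mathbb E\,v(P^\tau,\theta^\tau)\ge\mathbb E\,\mathrm{SP}_{d,\kappa}-\xi_{d,\kappa}\,\mathbb Ew-\varepsilon n .$$

The proof is in the supplement. Since $w=O(n)$, Lemma 4 turns this into the analogues of Corollary 1(b) and (c). By contrast, local algorithms can fail to find near-optimal *solutions* on sparse random graphs (Gamarnik and Sudan 2017).

## 8. Future work

Three questions remain open.

1. Our model size has exponent $O(\varepsilon^{-2}\log(1/\varepsilon))$, while the lower bound is $2^{\Omega(1/\varepsilon)}$. Could a size of $f(\varepsilon)\,\mathrm{poly}(n,p)$ suffice?
2. Does Theorem 3 extend to every fixed bounded-degree network with independent local data?
3. Does the order $d/D^3$ remain optimal, under a complexity assumption, when $X$ has a description of polynomial length?

It would also be useful to test update (3) numerically. It needs only the active cell and the term errors of a relaxation solution.

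## Supplement: Proof of Theorem 3

The letter $C$ denotes constants that depend only on the random model and $J$. Constants hidden in $O(\cdot)$ may depend on everything except $n$ and $T$.

The coordinates of $\theta$ are the templates and slot values. Let $\operatorname{Var}_e$ denote variance over coordinate $e$ with the others fixed, summed over the entries of a vector. We use the Efron–Stein (1981) inequality: $\operatorname{Var}f\le\sum_e\mathbb E\operatorname{Var}_ef$ for independent coordinates.

**Step 1: Average the optimal weights.** Let $\mu^*(\theta)$ be the mean of all maximizers of $F(\cdot,\theta)$ over $\mathcal M_0$. By concavity, it satisfies the bound of Lemma 2. It commutes with relabelings of variables and blocks.

Obtain $\theta'$ by redrawing each coordinate with probability $\eta\in(0,1)$, and let $f=\mathbb E[\mu^*(\theta')\mid\theta]$. Then $f$ also commutes with relabelings, and $\mathbb E\Delta(\theta,\theta')\le C\eta n$. As in (6),

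$$\mathbb EF(f,\theta)\ge\mathbb E\,\mathrm{SP}_{d,\kappa}-\xi_{d,\kappa}\mathbb Ew-Cn(\eta+1/q).\tag{10}$$

By (5) and orthogonality,

$$\sum_e\mathbb E\operatorname{Var}_ef_i=\sum_U|U|(1-\eta)^{2|U|}\,\mathbb E\|\mu^*_{i,U}\|^2\le J^2/\eta.\tag{11}$$

The sets $L_0(i),L_1(i),\dots$ are disjoint. Hence some $r<R$ satisfies

$$\mathbb E\sum_{e\in L_r(i)}\operatorname{Var}_ef_i\le\frac{J^2}{\eta R}.\tag{12}$$

By symmetry, the same $r$ works for every $i$.

**Step 2: Basic facts about views.** The following hold at every radius up to $R$.

(i) Each variable lies in the variable set of $O(1)$ small views. Indeed, it is joined to the root of such a view by a path of length at most $R$, and every variable on that path occurs in at most $K$ blocks. Consequently, each block lies in $O(1)$ small views, and each small view shares a variable or block with $O(1)$ others.

(ii) Changing one coordinate changes the types of $O(1)$ variables. A variable whose type changes has a small view before or after the change. The variable set of that view must contain an old or new slot value of the altered block, so (i) applies.

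(iii) Counting paths from the root shows that a view has at most $\sum_{j=1}^{R+1}((\alpha+1)s^2)^j$ blocks in expectation. We choose $K$ so that an $R$-view fails to be small with probability at most $1/R$.

For a type $\sigma$ of small $r$-view, let $N_\sigma$ be the number of variables of that type, and put $\pi_\sigma=\mathbb EN_\sigma/n$. Call $\sigma$ *common* if $\pi_\sigma\ge\pi_0$. We choose the constant $\pi_0>0$ so that the other small types have total probability at most $1/R$.

By (ii) and Efron–Stein, $\operatorname{Var}N_\sigma=O(n)$. So the event $\mathcal E$ that $n\pi_\sigma/2\le N_\sigma\le2n\pi_\sigma$ for all common $\sigma$ has probability $1-O(1/n)$.

**Step 3: Compare two variables of the same type.** Suppose $i$ and $j$ have small $r$-views of the same type that share no variable or block. Put $L=L_r(i)\cup L_r(j)$. Condition on both views and on all coordinates outside $L$, and denote this information by $\mathcal G$.

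Given $\mathcal G$, the slots in $L$ are independent and uniform on $[n]\setminus(V_r(i)\cup V_r(j))$. The relabeling that exchanges the two views preserves this conditional law and exchanges $f_i$ with $f_j$. Thus $f_i$ and $f_j$ have the same conditional law, and

$$\mathbb E\big[\|f_i-f_j\|^2\mid\mathcal G\big]\le4\operatorname{Var}(f_i\mid\mathcal G)\le8\,\mathbb E\Big[\sum_{e\in L}\operatorname{Var}_ef_i\ \Big|\ \mathcal G\Big].\tag{13}$$

The second inequality is Efron–Stein under the conditional law. For large $n$, each slot ranges over at least $n/2$ values, so its conditional variance is at most $2\operatorname{Var}_e$.

**Step 4: Replace $f$ by a table.** For common $\sigma$, let $\nu^\theta[\sigma]$ be the mean of $f_i$ over the variables of type $\sigma$, or zero if there are none. Write $i\in\sigma$ if $i$ has type $\sigma$. Then

$$Y:=\sum_{\sigma\text{ common}}\ \sum_{i\in\sigma}\|f_i-\nu^\theta[\sigma]\|^2=\sum_{\sigma\text{ common}}\frac1{2N_\sigma}\sum_{i,j\in\sigma}\|f_i-f_j\|^2 ,$$

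where empty types are omitted. On $\mathcal E$ we may replace $1/(2N_\sigma)$ by $1/(n\pi_\sigma)$. The complement of $\mathcal E$ contributes $O(1)$ to $\mathbb EY$. By (i), so do the pairs with overlapping views. Applying (13) to the remaining pairs gives

$$\mathbb EY\le O(1)+\sum_{\sigma\text{ common}}\frac8{n\pi_\sigma}\,\mathbb E\sum_{i,j\in\sigma}\Big(\sum_{e\in L_r(i)}\operatorname{Var}_ef_i+\sum_{e\in L_r(j)}\operatorname{Var}_ef_i\Big).$$

In the first part, summing over $j$ gives a factor $N_\sigma$, which is at most $2n\pi_\sigma$ on $\mathcal E$. By (12), this part is at most $16nJ^2/(\eta R)+O(1)$. In the second part, each $e$ occurs for $O(1)$ values of $j$ by (i). By (11), this part is $O(1)$.

An $R$-view determines the $r$-view. We may therefore index $\nu^\theta$ by types of $R$-views, using zero for $\bot$ and for views whose $r$-type is not common. For any such table $\nu$, let $\nu(\theta)$ be the weighting that assigns each variable the row of its type. By the choices of $K$ and $\pi_0$,

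$$\mathbb E\sum_i\|f_i-\nu^\theta(\theta)_i\|^2\le\frac{18nJ^2}{\eta R}+O(1).$$

Now round the entries of $\nu^\theta$ down to multiples of $1/R$. The rounded table lies in a finite set that does not depend on $n$.

Each $\omega_i$ is at most $C$ times the number of blocks containing $i$. Hence $\sum_i\omega_i\le Cn$ and $\mathbb E\sum_i\omega_i^2\le Cn$. For the rounded table, Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb EF(\nu^\theta(\theta),\theta)\ge\mathbb EF(f,\theta)-Cn\Big(\sqrt{\frac q{\eta R}}+\frac qR\Big)-O(\sqrt n).\tag{14}$$

**Step 5: Choose one table for all instances.** Fix a table $\nu$ in the finite set. By (ii), changing one coordinate of $\theta$ changes $O(1)$ types. Each affected variable occurs in at most $K+1$ blocks. Lemma 1 then shows that $F(\nu(\theta),\theta)$ changes by $O(1)$, so its variance is $O(n)$. Since there are $O(1)$ tables,

$$\max_\nu\mathbb EF(\nu(\theta),\theta)\ge\mathbb E\max_\nu F(\nu(\theta),\theta)-O(\sqrt n).$$

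Choose $q$ and $1/\eta$ large, then $R$, then $K$ and $\pi_0$, and finally $n_0$. By (10) and (14), one deterministic table $\nu$ satisfies

$$\mathbb EF(\nu(\theta),\theta)\ge\mathbb E\,\mathrm{SP}_{d,\kappa}-\xi_{d,\kappa}\mathbb Ew-\varepsilon n/2 .$$

**Step 6: Learn the table.** In each round of Algorithm 2, the inner product of the update with the current table is $\sum_ic_i\langle\gamma_i,h_i\rangle\le0$. The update has norm at most $\sqrt{q+1}\sum_ic_i=O(n)$. The final table therefore has norm $O(n\sqrt T)$. By Lemma 3,

$$\frac1T\sum_\tau\big(F(\nu(\theta^\tau),\theta^\tau)-v(P^\tau,\theta^\tau)\big)\le\frac{\langle H,\nu\rangle}T=O\Big(\frac n{\sqrt T}\Big).$$

This is at most $\varepsilon n/2$ once $T$ exceeds a constant $T_0$. Taking expectations completes the proof. ∎
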